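\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Exponential Fragility and a Correlation Threshold in the Connectivity Optimization of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean first passage times (MFPTs) measure how well a Markov chain connects a network. Franssen, Zocca, and Heidergott proposed to minimize them under random edge failures, with a first-order method that learns from observed failures and gains speed by dropping reversibility. We determine the limits of this approach. First, on every undirected graph, a chain that is $k$ times faster than the best reversible chain has an MFPT of at least $e^{k/6}/2$ after some failure that leaves the graph connected. This exponential order is tight. As a consequence, learning a near-optimal chain on $N$ nodes can take $e^{\Omega(N)}$ observations, even if only one edge can fail. Second, the reversible problem, which was stated to be convex, is not convex and has a computational threshold. If the failures are dependent only within groups of $o(\sqrt N/\log N)$ edges, then every stationary point is asymptotically optimal, and such a solution can be learned in polynomial time. With $N^{1/2+\varepsilon}$ dependent edges, no constant-factor approximation is possible unless $\mathrm P=\mathrm{NP}$.
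\end{abstract}

\begin{IEEEkeywords}
Markov processes, Network robustness, Non-reversibility, Non-convex optimization, Sample complexity, Hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{} patrolling robot or a message in a network often moves according to a Markov chain whose transition probabilities are ours to choose. A natural goal is to make the mean first passage times (MFPTs) between the nodes small. Over reversible chains this leads to convex programs, both for the effective graph resistance~\cite{GBS} and for the Kemeny constant with a prescribed stationary distribution~\cite{PAB}. Non-reversible chains can be much faster~\cite{DB}. On a Hamiltonian graph, for instance, the best chain is a deterministic tour~\cite{BM}.

Franssen, Zocca, and Heidergott~\cite{FZH} call this gap the \emph{price of reversibility}. They also introduce the \emph{random support} problem. A policy is fixed in advance, some edges then fail according to a possibly correlated law, and each node rescales its transition probabilities over its surviving edges. They minimize the expected sum of MFPTs by Simultaneous Perturbation Stochastic Approximation (SPSA)~\cite{Spall}, which needs only observed failure scenarios, and they prove convergence to a stationary point. In their experiments, non-reversible policies remain faster under failures. For reversible policies they state that the problem is convex, which would make every stationary point optimal. A follow-up~\cite{Le} responds to failures by re-optimizing traversal times, whereas we keep the policy fixed as in~\cite{FZH}.

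Two questions decide the reach of this approach. Can the speed of a non-reversible chain be obtained safely when the failure law is unknown? And when is a stationary point actually a good policy? We answer the first question in the negative, and we locate the threshold for the second in the reversible case. For a graph with $N$ nodes and $m$ edges, we prove the following.

\begin{itemize}
\item \emph{Speed implies fragility.} On every graph, a policy that beats the best reversible policy by a factor $k$ has an MFPT of at least $e^{k/6}/2$ in some connected failure scenario. If at most $f\le m$ edges fail, the bound is $e^{kf/(54m)}/2$ (Theorem~\ref{thm:frag}). The order $e^{\Theta(k)}$ is attained (Proposition~\ref{prop:cycle}).

\item \emph{The speed-up cannot be learned efficiently.} With polynomially many observations, every algorithm loses a factor $\Omega(N/\log N)$ on a graph with a single risky edge (Theorem~\ref{thm:learn}). A factor $2N$ is achievable with no observations at all.

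\item \emph{The reversible problem is not convex, but its stationary points are good.} The convexity statement in~\cite[Theorem~V.1]{FZH} fails on a triangle (Proposition~\ref{prop:nonconvex}). Nevertheless, if the failures have dependence $D$, every stationary point is optimal up to a factor $1+\varepsilon$ and an additive term $O(\varepsilon^{-4}D^2\log^2N)$ (Theorem~\ref{thm:land}).

\item \emph{There is a threshold at $D=\sqrt N$.} Below it, SPSA finds an asymptotically optimal reversible policy in polynomial time. Above it, approximation within any constant factor is NP-hard (Theorem~\ref{thm:threshold}).
\end{itemize}

The closest earlier results compare a chain with its additive reversibilization. The latter never has smaller commute times~\cite{DS,GL}, and a reverse inequality holds under a sector condition~\cite{GL}. Ohga, Ito, and Kolchinsky~\cite{OIK} bound the asymmetry of a chain by its largest cycle affinity. Together, these results bound the speed-up by the \emph{square} of that affinity. We need, and prove, a bound that is \emph{linear} in the entropy production along paths. It has long been known that drift creates traps in diluted lattices~\cite{BD}, and that reversible walks need exponentially varying weights to move ballistically~\cite{Virag}. Theorem~\ref{thm:frag} shows that no design on any graph avoids such traps. General sum-of-ratios programs are known to be NP-hard~\cite{FJ}, and our reduction builds on~\cite{ABMP,DinurSafra}.

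Section~\ref{sec:not} sets up the model. Section~\ref{sec:nonrev} treats non-reversible policies and Section~\ref{sec:rev} treats reversible ones. Section~\ref{sec:threshold} establishes the threshold, and Section~\ref{sec:concl} lists what remains open. The longer proofs are in the Appendix.

\section{Notation and preliminaries}\label{sec:not}

Let $G=(V,E)$ be a connected simple undirected graph with $N\ge3$ nodes and $m$ edges. A \emph{policy} is a stochastic matrix $P$ with $P_{uv}=0$ unless $uv\in E$. For irreducible $P$, we write $\pi$ for the stationary distribution, $M_{ij}(P)$ for the MFPT from $i$ to $j\ne i$, and $\com_{ij}=M_{ij}+M_{ji}$ for the commute time. Logarithms are natural.

Fix a symmetric non-negative matrix $C$ with zero diagonal and $\sum_{i,j}C_{ij}=1$, and let
\[
S(P)=\sum_{i\ne j}C_{ij}M_{ij}(P)=\sum_{i<j}C_{ij}\,\com_{ij}(P).
\]
We call $C$ \emph{uniform} if its off-diagonal entries are equal. Then $S$ is the average MFPT. The choice $C_{ij}\propto\hat\pi_i\hat\pi_j$ corresponds to the Kemeny constant for a prescribed stationary distribution $\hat\pi$.

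A \emph{scenario} is a set $\omega\subseteq E$ of surviving edges such that $(V,\omega)$ is connected. Both directions of an edge fail together. In scenario $\omega$, the walker follows the chain
\[
Q_{uv}(P,\omega)=\frac{P_{uv}\mathbf 1(uv\in\omega)}{Z_u},\qquad Z_u=\sum_{v:\,uv\in\omega}P_{uv}.
\]
If this chain is undefined or reducible, its MFPTs and its cost are set to $\infty$. As in~\cite{FZH}, a \emph{failure law} is a distribution of scenarios that satisfies the following condition.
\begin{itemize}
\item[\textbf{(S)}] \emph{The edges that never fail, called safe, contain a spanning tree.}
\end{itemize}
The other edges are \emph{risky}. The objective is
\[
J(P)=\EE_\omega\big[S(Q(P,\omega))\big].
\]
Its infimum is $J^*$ over all policies and $J^*_\rev$ over reversible policies. When no edge fails, we write $S^*$ and $S^*_\rev$. The price of reversibility is $\rho(G)=S^*_\rev/S^*$, taken with uniform $C$.

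Reversible policies are the walks $P_{uv}(x)\propto x_{uv}$ given by edge weights $x$. We write $J(x)=J(P(x))$. By continuity, $J^*_\rev$ is the infimum of $J(x)$ over $x\in(0,\infty)^E$. Let $R_{ij}(x,\omega)$ be the effective resistance in $(V,\omega)$ with conductances $x$, and put
\[
T_\omega(x)=\sum_{e\in\omega}x_e,\qquad R_\omega(x)=\sum_{i\ne j}C_{ij}R_{ij}(x,\omega).
\]
The commute time identity $\com_{ij}=2T_\omega R_{ij}$ gives
\begin{equation}\label{eq:TR}
S_\omega(x):=S(Q(P(x),\omega))=T_\omega(x)R_\omega(x).
\end{equation}
We use the following standard facts~\cite{AF,GBS}. The resistance $R_{ij}$ is the least energy $\sum_e\psi_e^2/x_e$ of a unit flow $\psi$ from $i$ to $j$ (Thomson's principle), and the minimizing flow has $|\psi_e|\le1$. Its inverse is the least value of $\sum_{uv}x_{uv}(g_u-g_v)^2$ with $g_i=1$ and $g_j=0$ (Dirichlet's principle). As a function of $x$, it is convex, non-increasing, and homogeneous of degree $-1$.

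For uniform $C$ and every failure law,
\begin{equation}\label{eq:range}
N/2\le J^*\le J^*_\rev\le N^2 .
\end{equation}
The lower bound holds because the first passage times from a node to the other $N-1$ nodes are distinct positive integers. The upper bound follows from~\eqref{eq:TR} with unit weights on a safe spanning tree. That policy is therefore always within a factor $2N$ of the optimum.

\section{Non-reversible Markov chains on random graphs}\label{sec:nonrev}

\subsection{Entropy production and commute times}

For an irreducible policy $P$, let $F_{uv}=\pi_uP_{uv}$. The \emph{additive reversibilization}
\[
\bar P_{uv}=\frac{F_{uv}+F_{vu}}{2\pi_u}
\]
is a reversible policy on $G$ with the same stationary distribution. If $P$ is positive in both directions along a path $\gamma=(v_0,\dots,v_l)$, the \emph{entropy production} of $\gamma$ is
\[
\sigma(\gamma)=\sum_{t=1}^{l}\log\frac{F_{v_{t-1}v_t}}{F_{v_tv_{t-1}}}.
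\]
Otherwise we set $\sigma(\gamma)=\infty$. The next lemma shows that a large speed-up requires a path with large entropy production.

\begin{lemma}\label{lem:entropy}
Let $P$ be irreducible, $i\ne j$, and $A\ge\log4$. Suppose that every simple path from $i$ to $j$ can be cut into at most $r$ subpaths, each of which is a single edge or has entropy production at most $A$. Then
\[
\com_{ij}(\bar P)\le 2r(A+\log 2)\,\com_{ij}(P).
\]
\end{lemma}

\begin{proof}
The chain $\bar P$ has conductances $c_{uv}=(F_{uv}+F_{vu})/2$, whose sum over the edges is $1/2$. Hence $\com_{ij}(\bar P)$ equals the effective resistance between $i$ and $j$ for $c$. We construct a unit flow of small energy.

Let $\tau=\com_{ij}(P)$. Let $n_u$ be the expected number of visits to $u$, including time $0$, before the chain $P$ started at $i$ hits $j$. During a full commute from $i$ to $j$ and back, the expected number of visits to $u$ is $\tau\pi_u$~\cite[Chapter~2]{AF}. Therefore
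\[
g_u:=1+\frac{n_u}{\tau\pi_u}\in[1,2].
\]
The expected net crossings $n_uP_{uv}-n_vP_{vu}$ form a unit flow from $i$ to $j$, and $F_{uv}-F_{vu}$ is a circulation. So
\[
\phi_{uv}=\tau\,(g_uF_{uv}-g_vF_{vu})
\]
is also a unit flow from $i$ to $j$. Decompose its positive part into directed cycles and simple paths from $i$ to $j$, and discard the cycles. This leaves a random simple path $\Gamma$ that uses only arcs with $\phi_{uv}>0$, each with a probability $\psi_{uv}\le\phi_{uv}$. By Thomson's principle,
\begin{equation}\label{eq:thomson}
\com_{ij}(\bar P)\le\sum_{\phi_{uv}>0}\frac{\psi_{uv}^2}{c_{uv}}\le\EE\sum_{(u,v)\in\Gamma}\frac{\phi_{uv}}{c_{uv}}.
\end{equation}

A single arc contributes at most $2\tau F_{uv}/c_{uv}\le4\tau\le2\tau(A+\log2)$ to the last sum. On a subpath with $\sigma\le A$, we use the logarithmic mean inequality $p-q\le\frac{p+q}2\log\frac pq$ for $p>q>0$. It gives
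\[
\frac{\phi_{uv}}{c_{uv}}\le2\tau\Big(\log\frac{F_{uv}}{F_{vu}}+\log\frac{g_u}{g_v}\Big).
\]
The terms in $g$ telescope, so this subpath also contributes at most $2\tau(A+\log2)$. Summing over the at most $r$ pieces of $\Gamma$ in~\eqref{eq:thomson} proves the claim.
\end{proof}

\subsection{The price of dropping reversibility}

For $f\in\{1,2,\dots,\infty\}$, define the \emph{fragility} of a policy as
\[
B_f(P)=\max_{\omega:\,|E\setminus\omega|\le f}\ \max_{i\ne j}\ M_{ij}(Q(P,\omega)).
\]
The first maximum is over scenarios, so the failures never disconnect the graph.

Reversible policies can be made robust at little cost. If $\sum_ex_e=1$ and we add $1/m$ to every weight, then by~\eqref{eq:TR} the cost without failures at most doubles, and the new policy has $B_\infty\le4mN$. Our first main result shows that nothing of this kind is possible for much faster policies.

\begin{theorem}\label{thm:frag}
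For every graph $G$, every irreducible policy $P$, every $f$, and all $i\ne j$,
\[
\com_{ij}(\bar P)\le6\Big(1+\frac{8m}f\Big)\log\big(2B_f(P)\big)\,\com_{ij}(P).
\]
In particular, if $S(P)\le S^*_\rev/k$, then
\[
B_\infty(P)\ge\tfrac12e^{k/6},\qquad B_f(P)\ge\tfrac12e^{kf/(54m)}\ \text{ for }f\le m.
\]
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:frag}.
\end{proof}

Thus a policy whose MFPTs stay polynomial in every scenario gains at most a factor $O(\log N)$ over the reversible optimum, whatever the graph and the weights $C$. Since $\bar P$ and $P$ have the same stationary distribution, this also holds when that distribution is prescribed, as in the surveillance problem of~\cite{PAB,FZH}.

\subsection{Illustration on the cycle}

Let $G$ be the $N$-cycle and let $C$ be uniform. By convexity and rotational symmetry, the simple random walk is the best reversible policy. Hence $S^*_\rev=N(N+1)/6$. The tour gives $S^*=N/2$, so $\rho(G)=(N+1)/3$.

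\begin{proposition}\label{prop:cycle}
For $1\le k\le N/12$, the $N$-cycle has a policy with $S(P)\le S^*_\rev/k$ and $B_\infty(P)\le2N^2e^{18k}$.
\end{proposition}

\begin{proof}
Move clockwise with probability $(1+b)/2$, where $b=6k/N\le1/2$. By Wald's identity, all MFPTs are at most $N/b=N^2/(6k)$. Every scenario other than $E$ is a path. The walk on it has conductances in geometric progression with ratio $(1+b)/(1-b)\le e^{3b}$. Its commute times are therefore at most $2N^2e^{3bN}$.
\end{proof}

For $\log N\le k\le N/12$, the least fragility at speed-up $k$ on the cycle is therefore $e^{\Theta(k)}$.

\subsection{Online optimization}

Consider an algorithm that knows $G$, observes $K\ge1$ independent scenarios, and returns a policy $P$. Its running time is not restricted. We call it \emph{$\alpha$-competitive} for a class of failure laws if, under each of them, $J(P)\le\alpha J^*$ with probability at least $3/4$.

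\begin{theorem}\label{thm:learn}
Let $C$ be uniform. An $\alpha$-competitive algorithm needs
\[
K\ge\frac{1}{6\alpha N^4}\exp\Big(\frac{\rho(G)}{20\alpha}\Big)
\]
observations in each of the following cases.
\begin{itemize}
\item[(a)] The graph is arbitrary, the algorithm is deterministic, and the class consists of all failure laws.
\item[(b)] The graph is the $N$-cycle, the algorithm may be randomized, and the class consists of the laws in which one specified edge fails with an unknown probability and all other edges are safe.
\end{itemize}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:learn}.
\end{proof}

In case (b), a constant factor requires $e^{\Omega(N)}$ observations, and polynomially many observations force $\alpha=\Omega(N/\log N)$. Up to the logarithm, this matches the factor $2N$ of the safe spanning tree. The bound applies in particular to the online SPSA of~\cite{FZH}. It does not contradict the convergence theorem there, which gives no rate.

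\section{Reversible Markov chains on random graphs}\label{sec:rev}

\subsection{Loss of convexity}

Without failures, the normalization $\sum_ex_e=1$ fixes the factor $T_\omega$ in~\eqref{eq:TR}, and the objective is convex. In~\cite[Theorem~V.1]{FZH}, convexity is also asserted under failures. In that case, however, $T_\omega(x)$ varies with $x$.

\begin{proposition}\label{prop:nonconvex}
Let $G$ be a triangle, let $C$ be uniform, and let one edge fail with probability $q>0$. Then $J$ is not convex on $\{x>0:\sum_ex_e=1\}$.
\end{proposition}

\begin{proof}
Give the safe edges weights $a,b$ and the risky edge weight $c=1-a-b$. By~\eqref{eq:TR},
\[
\tfrac32J=q\,\frac{(a+b)^2}{ab}+\frac{1-q}{ab+bc+ca}.
\]
Consider the points $(a,b)=(0.1,t)$ and $(0.5,2t)$ and their midpoint. As $t\downarrow0$, the quantity $3tJ/(2q)$ tends to $0.1$, $0.25$, and $0.2$, respectively. The last value exceeds the average of the first two.
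\end{proof}

\subsection{First-order inequalities}

Two partial forms of convexity survive, one in the weights and one in their logarithms. The first compares policies whose surviving weights are nearly proportional. The second controls heavy edges, which can destroy this proportionality. We write $x\wedge\theta$ for the entrywise minimum, and we drop the index $\omega$.

\begin{lemma}\label{lem:first}
Fix a scenario, positive vectors $x,y$, and $\theta>0$. Let $z=x\wedge\theta$ and $d_e=x_e\log(x_e/z_e)$. Then
\begin{align}
T(y)R(x)&\le S(y)\,T(y)/T(x)-\nabla S(x)\cdot y,\label{eq:f1}\\
S(x)&\le T(z)R(x)+T(z)^2/\theta^2+\nabla S(x)\cdot d,\label{eq:f2}\\
S(z)&\le S(x)+T(z)^2/\theta^2.\label{eq:f3}
\end{align}
\end{lemma}

\begin{proof}
Let $s=T(x)/T(y)$. Convexity and homogeneity of $R$ give
\[
R(y)/s=R(sy)\ge2R(x)+s\nabla R(x)\cdot y.
\]
Inserting this into $\nabla S(x)\cdot y=T(y)R(x)+T(x)\nabla R(x)\cdot y$ yields~\eqref{eq:f1}.

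Let $a_e\in[0,1]$ be the $C$-average, over the pairs $i,j$, of the squared unit current through $e$ for the conductances $x$. Then $R(x)=\sum_{e\in\omega}a_e/x_e$. The function
\[
\Phi(u)=\Big(\sum_{e\in\omega}\exp(u_e)\Big)\Big(\sum_{e\in\omega}a_e\exp(-u_e)\Big)
\]
is a non-negative combination of exponentials of linear forms, so it is convex. By Thomson's principle, $\Phi(\log w)\ge S(w)$ for all $w>0$, with equality at $w=x$. The two sides therefore have the same gradient at $x$, and convexity gives
\[
\Phi(\log z)\ge S(x)-\nabla S(x)\cdot d.
\]
At most $T(z)/\theta$ surviving edges have $x_e>\theta$. Hence
\[
\Phi(\log z)\le T(z)\big(R(x)+T(z)/\theta^2\big).
\]
These two bounds give~\eqref{eq:f2}. The second one, together with $S(z)\le\Phi(\log z)$ and $T(z)\le T(x)$, gives~\eqref{eq:f3}.
\end{proof}

\subsection{Global optimality of stationary points}

We measure the dependence between failures as in~\cite{Janson}. A failure law is \emph{$D$-dependent} if it satisfies the following condition.
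\begin{itemize}
\item[\textbf{(D)}] \emph{The edges can be split into $D$ classes so that, within each class, the failures are mutually independent.}
\end{itemize}
Independent failures have $D=1$. The condition holds if the risky edges form independent groups of at most $D$ edges, with arbitrary correlation inside each group. More generally, it holds if the failures have a dependency graph of maximum degree less than $D$. Nothing is assumed about the individual failure probabilities.

Like the algorithm in~\cite{FZH}, we keep the weights away from zero. For $0<\eta\le m^{-2}$, let
\[
\X_\eta=\Big\{x\in\mathbb R^E:\ \sum_ex_e=1,\ x_e\ge\eta\text{ for all }e\Big\}.
\]
We call $x\in\X_\eta$ \emph{nearly stationary} if
\[
\nabla J(x)\cdot(y-x)\ge-\eta\qquad\text{for all }y\in\X_\eta.
\]
This includes every local minimum and every stationary point of $J$ on $\X_\eta$.

\begin{theorem}\label{thm:land}
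There is an absolute constant $c_0$ with the following property. For every graph, every $C$, every $D$-dependent failure law, and every $\varepsilon\in(0,1]$, each nearly stationary $x\in\X_\eta$ satisfies
\[
J(x)\le(1+\varepsilon)J^*_\rev+c_0\,\varepsilon^{-4}D^2\log^2(1/\eta).
\]
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:land}.
\end{proof}

The benchmark $J^*_\rev$ ranges over all reversible policies, including those outside $\X_\eta$.

\subsection{SPSA in polynomial time}

Let the columns of $U$ be an orthonormal basis of $\{v\in\mathbb R^E:\sum_ev_e=0\}$. For an observed scenario $\omega$, a uniform $\Delta\in\{-1,1\}^{m-1}$, and a small $\zeta>0$, the gradient estimate of~\cite{FZH} takes the form
\begin{equation}\label{eq:spsa}
\frac{S_\omega(x+\zeta U\Delta)-S_\omega(x-\zeta U\Delta)}{2\zeta}\,U\Delta .
\end{equation}
Let $g$ be the average of a batch of independent estimates, and iterate
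\begin{equation}\label{eq:iter}
x^+=\mathrm{Proj}_{\X_\eta}\big[x-g/\beta\big].
\end{equation}

\begin{proposition}\label{prop:spsa}
Let $p\in(0,1)$. With parameters and a stopping rule that do not depend on the failure law, iteration~\eqref{eq:iter} returns a nearly stationary point with probability at least $1-p$. The numbers of observations and arithmetic operations are polynomial in $1/\eta$ and $\log(1/p)$.
\end{proposition}

\begin{proof}
The argument is standard~\cite{GLZ} and is included in Appendix~\ref{app:spsa}.
\end{proof}

\section{The correlation threshold}\label{sec:threshold}

For uniform $C$, the optimum is at least $N/2$. The additive term in Theorem~\ref{thm:land} is therefore negligible until $D$ approaches $\sqrt N$. Beyond that point, the problem itself becomes intractable.

\begin{theorem}\label{thm:threshold}
Let $C$ be uniform.
\begin{itemize}
\item[(a)] Let $\eta=m^{-2}$, and let the failure law be $D$-dependent with $D\le\sqrt N/\log N$. Every nearly stationary point satisfies
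\[
\frac{J(x)}{J^*_\rev}\le1+O\bigg(\Big(\frac{D\log N}{\sqrt N}\Big)^{2/5}\bigg).
\]
With high probability, SPSA finds such a point in polynomial time without knowing the law.
\item[(b)] For all fixed $\varepsilon,\delta\in(0,1)$, it is NP-hard to approximate $J^*_\rev$ within a factor $2^{(\log N)^{1-\delta}}$. This holds even if the law is given as an explicit list of scenarios and at most $N^{1/2+\varepsilon}$ edges are risky, so that $D\le N^{1/2+\varepsilon}$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), apply Theorem~\ref{thm:land} with $\varepsilon^5=D^2\log^2N/N$, and use~\eqref{eq:range} and Proposition~\ref{prop:spsa}. Part (b) is proved in Appendix~\ref{app:hard}.
\end{proof}

\begin{remark}
For a listed law, $J(x)$ can be evaluated in polynomial time, so it is equally hard to find a good policy. By~\eqref{eq:range} and part (b), the exponent of $D$ in Theorem~\ref{thm:land} cannot be lowered by any polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$.
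\end{remark}

\section{Conclusion and future work}\label{sec:concl}

Dropping reversibility buys speed at the cost of exponential fragility, on every graph. When the failure law has to be learned, this can put almost all of the gain out of reach. Reversible policies do not lead to a convex problem under failures, but first-order methods still solve that problem asymptotically optimally for dependence up to about $\sqrt N$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can raise this exponent.

Several cases remain open. Our results assume that both directions of an edge fail together and that $C$ is symmetric. Theorem~\ref{thm:learn} covers randomized algorithms only on the cycle, and we do not know how much randomization helps on other graphs. Theorem~\ref{thm:land} does not cover a prescribed stationary distribution, and its constant is too large to be informative on small networks. Finally, we have not shown that the dependence on $f$ in Theorem~\ref{thm:frag} is optimal.

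\appendix

\subsection{Proof of Theorem~\ref{thm:frag}}\label{app:frag}

We may assume that $B=B_f(P)$ is finite. Note that $B\ge1$. In every scenario with at most $f$ failures, including $E$ itself, the mean return times are at most $1+B$. Hence all stationary probabilities are at least $1/(2B)$.

Let $\gamma=(v_0,\dots,v_l)$, with $l\ge1$, be a simple path whose nodes have total degree at most $f$. We claim that
\begin{equation}\label{eq:sigma}
\sigma(\gamma)\le\log(4B^3).
\end{equation}
Form a scenario $\omega$ by keeping the edges of $\gamma$, all edges that do not touch $\gamma$, and one edge from each component of $G-V(\gamma)$ to $\gamma$. At most $f$ edges fail, the graph stays connected, and every edge of $\gamma$ becomes a bridge. Let $\pi'$ be the stationary distribution of $Q(P,\omega)$. The stationary flows across a bridge balance, so
\[
\pi'_uP_{uv}/Z_u=\pi'_vP_{vu}/Z_v>0
\]
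for every edge $uv$ of $\gamma$. Multiplying along the path gives
\begin{equation}\label{eq:tele}
e^{\sigma(\gamma)}=\frac{\pi_{v_0}Z_{v_0}\pi'_{v_l}}{\pi_{v_l}Z_{v_l}\pi'_{v_0}}\le\frac{4B^2}{Z_{v_l}}.
\end{equation}

Put $u=v_l$ and $v=v_{l-1}$, so that $Z_u\ge P_{uv}$. Form a second scenario from $G$ by deleting the edges from $v$ to those components of $G-\{u,v\}$ that contain a neighbor of $u$. Fewer than $\deg v\le f$ edges fail, and the graph stays connected. Row $u$ of $P$ is unchanged, and $uv$ is now a bridge. A walker started at $u$ can therefore reach $v$ only along this edge, which it does with probability at most $P_{uv}$ in each step. Thus $B\ge1/P_{uv}$, and~\eqref{eq:sigma} follows from~\eqref{eq:tele}.

Now take any simple path. Split its nodes greedily into consecutive blocks, extending each block as long as its total degree stays at most $f$. A node of degree greater than $f$ forms a block by itself. Any two consecutive blocks have total degree greater than $f$, so there are at most $1+4m/f$ blocks. The blocks and the edges between them cut the path into at most $1+8m/f$ subpaths. Each is a single edge or satisfies~\eqref{eq:sigma}. Lemma~\ref{lem:entropy} with $A=\log(4B^3)$ gives the first statement, because $A+\log2=3\log(2B)$.

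For the second statement, sum with the weights $C_{ij}$ and use $S(\bar P)\ge S^*_\rev$. For $f\le m$ we have $1+8m/f\le9m/f$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

Let $q=1/(2K)$. For a scenario $\omega$, let $\mathcal L_\omega$ be the law that produces $\omega$ with probability $q$ and $E$ otherwise. It satisfies \textbf{(S)}, and under it all $K$ observations equal $E$ with probability at least $1/2$. Under $\mathcal L_E$ no edge ever fails. Call a policy \emph{good} for a law if $J(P)\le\alpha J^*$, and consider the output of the algorithm on the sample $(E,\dots,E)$.

In case (a), this output $P$ must be good for every $\mathcal L_\omega$. In case (b), let the risky edge join the nodes $N$ and $1$, and let $\omega$ be the remaining path. The output is good for $\mathcal L_E$ with probability at least $3/4$, and good for $\mathcal L_\omega$ with probability at least $1/2$. So some policy $P$ is good for both.

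If $P$ is good for $\mathcal L_\omega$, then $qS(Q(P,\omega))\le\alpha N^2$ by~\eqref{eq:range}. Every MFPT of $Q(P,\omega)$ is then at most
\[
B:=2\alpha KN^4 .
\]
In case (a), Theorem~\ref{thm:frag} gives $S(\bar P)\le6\log(2B)S(P)$.

In case (b), all edges of $\omega$ are bridges, and $Z_u=1$ for $2\le u\le N-1$. By~\eqref{eq:tele}, every path within these nodes has $\sigma\le\log(4B^2)$. A simple path in the cycle consists of at most two such subpaths and at most three other edges. Lemma~\ref{lem:entropy} with $r=5$ gives $S(\bar P)\le10\log(8B^2)S(P)$.

In both cases $S^*_\rev\le20\log(3B)S(P)$. Since $P$ is good for $\mathcal L_E$, we also have $S(P)\le\alpha S^*$. Hence $\rho(G)\le20\alpha\log(6\alpha KN^4)$. \qed

\subsection{Proof of Theorem~\ref{thm:land}}\label{app:land}

Put
\[
\delta=\varepsilon/10,\qquad H=\log(1/\eta),\qquad\mu=12DH/\delta^2 .
\]
We show that $J(x)\le(1+\varepsilon)J^*_\rev+7\mu^2$. Note that $\eta\le1/4$, and that on $\X_\eta$ every scenario satisfies
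\begin{equation}\label{eq:crude}
\eta\le T\le1,\qquad R\le|\omega|/\eta\le\eta^{-2}.
\end{equation}

\emph{Step 1: Concentration.} We follow~\cite{Janson}. Let $a\in[0,1]^E$ and $\nu=\EE\,T(a)$, and write $T(a)=Y_1+\dots+Y_D$ according to the classes in \textbf{(D)}. Then $\mathrm{Var}\,T(a)\le D\sum_k\mathrm{Var}\,Y_k\le D\nu$. For real $s$, H\"older's inequality gives
\[
\EE\,e^{sT(a)/D}\le\prod_k\big(\EE\,e^{sY_k}\big)^{1/D}\le\exp\big((e^s-1)\nu/D\big).
\]
So the usual Chernoff bound $2\exp(-\delta^2\nu/(3D))$ applies to a relative deviation $\delta$. We obtain
\begin{align}
\nu\le\mu&\ \Rightarrow\ \EE[T(a)^2]\le2\mu^2,\label{eq:c1}\\
\nu\ge\mu&\ \Rightarrow\ \mathrm{Prob}\big(|T(a)-\nu|>\delta\nu\big)\le2\eta^4.\label{eq:c2}
\end{align}

\emph{Step 2: Heavy edges of a nearly stationary point.} Since $J$ is homogeneous of degree zero, $\nabla J(x)\cdot x=0$. If all entries of a vector $y$ are at least $\eta$ and sum to at most one, then its normalization lies in $\X_\eta$. Near stationarity thus implies
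\begin{equation}\label{eq:stat}
\nabla J(x)\cdot y\ge-\eta .
\end{equation}

Let $\theta\ge\eta$, and let $z$ and $d$ be as in Lemma~\ref{lem:first}. Each number $h=\log(x_e/z_e)$ lies in $[0,H]$, where convexity gives $e^{-h}\le1-h/(2H)$. Hence $z\le x-d/(2H)\le x$. Applying~\eqref{eq:stat} to $x-d/(2H)$ yields $\nabla J(x)\cdot d\le2H\eta\le1$. Taking expectations in~\eqref{eq:f2}, we get
\begin{equation}\label{eq:heavy}
J(x)\le\EE[T(z)R(x)]+\EE[T(z)^2]/\theta^2+1 .
\end{equation}

Suppose first that $\EE|\omega|\le\mu$, and take $\theta=\eta$. Then~\eqref{eq:heavy}, \eqref{eq:crude}, and~\eqref{eq:c1} give $J(x)\le2\EE[|\omega|^2]+1\le4\mu^2+1$, and we are done.

From now on, let $\EE|\omega|>\mu$. For any positive vector $w$, the function $\theta\mapsto\EE\,T(w\wedge\theta)/\theta$ is continuous, equals $\EE|\omega|$ at $\theta=\min_ew_e$, and tends to zero. So it equals $\mu$ at some $\theta>\min_ew_e$. Choose $\theta$ in this way for $x$. Then $t:=\EE\,T(z)=\mu\theta\le1$, and~\eqref{eq:heavy} and~\eqref{eq:c1} give
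\begin{equation}\label{eq:heavy2}
J(x)\le\EE[T(z)R(x)]+2\mu^2+1 .
\end{equation}

\emph{Step 3: A competitor without heavy edges.} Let $w$ be any positive vector. By the previous paragraph, we can rescale it so that $w'=w\wedge1$ has $\EE\,T(w')=\mu$. By~\eqref{eq:f3} and~\eqref{eq:c1}, $J(w')\le J(w)+2\mu^2$.

Let $w''_e=\max(w'_e,1/m)$, and let $y$ be $w''$ normalized to sum one. Then $y_e\ge m^{-2}$, so $y\in\X_\eta$. Moreover, $R(w'')\le R(w')$ and $T(w'')\le T(w')+1$. By~\eqref{eq:c2}, outside an event of probability at most $2\eta^4$ we have $T(w')\ge(1-\delta)\mu\ge1/\delta$, and then $S(y)\le(1+\delta)S(w')$. On the exceptional event we use $S(y)\le\eta^{-2}$. Thus
\begin{equation}\label{eq:comp}
J(y)\le(1+\delta)\big(J(w)+2\mu^2\big)+1 .
\end{equation}

\emph{Step 4: Comparison.} Let $u=\EE\,T(y)\ge\eta$ and $\lambda=(1+\delta)/(1-\delta)$. Apply~\eqref{eq:c2} to $z/\theta$ and to $w''$. Outside an event of probability at most $4\eta^4$,
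\[
T(z)\le\lambda\,\frac tu\,T(y)\quad\text{and}\quad\frac{T(y)}{T(x)}\le\frac{T(y)}{T(z)}\le\lambda\,\frac ut .
\]
On the exceptional event we use~\eqref{eq:crude}. Taking expectations in~\eqref{eq:f1} and using~\eqref{eq:stat}, we obtain
\[
\EE[T(y)R(x)]\le\lambda\frac ut J(y)+4\eta^4\eta^{-3}+\eta .
\]
Since $t/u\le1/\eta$ and $\lambda\le11/9$, it follows that
\begin{align*}
\EE[T(z)R(x)]&\le\lambda\frac tu\,\EE[T(y)R(x)]+4\eta^2\\
&\le\lambda^2J(y)+7 .
\end{align*}
For $\delta\le0.1$ we have $\lambda^2(1+\delta)\le1+10\delta=1+\varepsilon$. With~\eqref{eq:heavy2} and~\eqref{eq:comp}, this gives
\[
J(x)\le(1+\varepsilon)J(w)+6\mu^2+10 .
\]
Taking the infimum over $w$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:spsa}}\label{app:spsa}

Each resistance is a quadratic form in the inverse of a grounded Laplacian. This Laplacian is linear in $x$. On $[\eta/2,2]^E$, the norm of its inverse is at most the trace of the inverse, which is at most $2N^2/\eta$. Hence there is a $\beta=\eta^{-O(1)}$ that bounds $S_\omega$ and the norms of its gradient and Hessian on this box, for every $\omega$.

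Let $\zeta\sqrt m\le\eta/2$. The estimate~\eqref{eq:spsa} has norm at most $\beta m$, and by Taylor's theorem its mean is within $\beta\zeta m^{3/2}$ of $UU^\top\nabla J(x)$. Put $\xi=\eta/13$. Take $\zeta$ inverse polynomial and the batch size polynomial. By Hoeffding's inequality, with probability at least $1-p$ we then have $\|g-UU^\top\nabla J(x)\|\le\xi$ in each of the first $1+\lceil\beta^2/\xi^2\rceil$ iterations.

Let $s=\|x^+-x\|$. The projection satisfies
\begin{equation}\label{eq:proj}
\big(g+\beta(x^+-x)\big)\cdot(y-x^+)\ge0\quad\text{for all }y\in\X_\eta .
\end{equation}
The choice $y=x$ gives $J(x^+)\le J(x)-\beta s^2/2+\xi s$. As long as $s>4\xi/\beta$, the objective therefore falls by more than $4\xi^2/\beta$ per iteration. Since $0\le J\le\beta$, an iteration with $s\le4\xi/\beta$ occurs within the stated number. We stop there and return $x^+$. The diameter of $\X_\eta$ is at most $\sqrt2$, so~\eqref{eq:proj} gives
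\[
\nabla J(x^+)\cdot(y-x^+)\ge-\sqrt2\,(2\beta s+\xi)\ge-\eta
\]
for all $y\in\X_\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}(b)}\label{app:hard}

Consider a monotone Boolean formula that is a conjunction of \emph{clauses}. Each clause is a disjunction of \emph{terms}, and each term is a conjunction of variables. Let $n$ be the total number of variables, terms, clauses, and variable occurrences. Let $\kappa\ge1$ be the least number of true variables in a satisfying assignment. This problem was introduced in~\cite{ABMP}. Dinur and Safra~\cite{DinurSafra} proved that, for such depth-three formulas and every fixed $\delta'\in(0,1)$, it is NP-hard to approximate $\kappa$ within a factor $2^{(\log n)^{1-\delta'}}$.

\emph{Step 1: A sum of ratios.} Let $I$ consist of a symbol $0$, the variables $v$, and the terms $\tau$. For $h\in(0,\infty)^I$ and $A\subseteq I$, write $h(A)=\sum_{a\in A}h_a$. Define
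\[
\Psi(h)=\sum_v\frac{h_v}{h_v+h_0}+n\sum_{\tau}\sum_{v\in\tau}\frac{h_\tau}{h_v}+n^2\sum_{\text{clauses }\Gamma}\frac{h_0}{h(\Gamma)}.
\]

We claim that $\Psi(h)\ge\kappa/2$ for all $h$. This is clear if $\Psi(h)\ge n$. Otherwise $h_v>h_\tau$ whenever $v\in\tau$. Also, each clause has $h(\Gamma)>nh_0$, so it contains a term with $h_\tau>h_0$. The variables with $h_v>h_0$ therefore form a satisfying assignment, and each of them contributes more than $1/2$.

Conversely, fix an optimal assignment and let $h^*_0=1$. Let $h^*$ equal $n^6$ on true variables, $n^3$ on true terms, $n^{-3}$ on false variables, and $n^{-6}$ on false terms. Apart from the $\kappa$ ratios of true variables in the first sum, every ratio is at most $n^{-3}$. There are at most $n$ ratios, so $\Psi(h^*)\le\kappa+1\le2\kappa$.

We write $\Psi(h)=\sum_rw_rh_{a_r}/h(A_r)$, where $w_r\in\{1,n,n^2\}$, and we put $W=\sum_rw_r\le n^3$.

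\emph{Step 2: A network with two terminals.} Take terminals $s,t$ and nodes $(a,k)$ for $a\in I$ and $1\le k\le W$. Join each $(a,k)$ to both $s$ and $t$ by risky edges. Add a hub, and join it to each of these nodes, including $s$ and $t$, by a separate safe path of $n^2$ edges. The safe edges form a spanning tree.

Scenario $(r,k)$ has probability $w_r/W^2$. Its surviving risky edges are
\begin{itemize}
\item both risky edges at $(a,k)$, for each $a\in A_r$;
\item the edge from $s$ to $(a_r,l)$, for each $1\le l\le W$.
\end{itemize}

Let $x$ be any positive weight vector. Let $x_{a,k}$ be the weight of the edge from $s$ to $(a,k)$, let $h_a$ be its average over $k$, and let $X$ be the total safe weight. In scenario $(r,k)$ we have $T\ge Wh_{a_r}+X$. Consider the potential that is $0$ at $t$ and at the nodes $(a,k)$ with $a\in A_r$, is $1$ at $s$, at the hub, and at all other nodes $(a,l)$, and is linear along the safe paths. Dirichlet's principle gives
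\[
1/R_{st}\le\sum_{a\in A_r}x_{a,k}+X/n^4 .
\]
By Jensen's inequality, the average of $TR_{st}$ over $k$ is at least
\[
\frac{Wh_{a_r}+X}{h(A_r)+X/n^4}\ge\min\Big\{\frac{Wh_{a_r}}{h(A_r)},\,n^4\Big\}.
\]
Averaging over $r$ and using $n^4/W\ge n$, we obtain
\begin{equation}\label{eq:low}
\EE[T(x)R_{st}(x)]\ge\min\{\Psi(h),n\}\ge\kappa/2 .
\end{equation}

Next, let $x^*$ put weight $h^*_a$ on both risky edges at each $(a,k)$, and spread a total weight $n^{-6}$ evenly over the safe edges. In scenario $(r,k)$ we have $T\le3h^*(A_r)+Wh^*_{a_r}$ and $R_{st}\le2/h^*(A_r)$. Hence
\begin{equation}\label{eq:up}
\EE[T(x^*)R_{st}(x^*)]\le6+2\Psi(h^*)\le10\kappa .
\end{equation}
Fix an absolute integer $c$ such that this network has at most $n^c$ nodes and at most $n^c$ edges, and such that all entries of $x^*$ lie in $[n^{-c},n^c]$.

\emph{Step 3: Passing to the average MFPT.} Let $\ell$ be a positive multiple of $n^{4c}$, and let $L=\ell^2/n^{3c}\ge\ell n^c$. Connect $\ell$ copies of the network in series, by identifying terminal $t$ of each copy with terminal $s$ of the next. All copies receive the same scenario. Attach $L$ leaves to each of the two ends by safe edges. The resulting instance satisfies \textbf{(S)} and has $2L\le N\le3L$ nodes.

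Let $x$ be any positive weight vector on this graph, and let $\bar x$ be the average of its restrictions to the $\ell$ copies. Then $T(x)\ge\ell\,T(\bar x)$. Resistances in series add, so by convexity two leaves at opposite ends have resistance at least $\ell R_{st}(\bar x)$. These pairs form a fraction of at least $2/9$ of all pairs. By~\eqref{eq:TR} and~\eqref{eq:low}, $J(x)\ge\ell^2\kappa/9$.

For an upper bound, use $x^*$ in every copy and weight $\ell n^{-c}/(2L)$ on every leaf edge. The surviving weight is at most $2\ell\,T(x^*)\le2\ell n^{2c}$. Every pairwise resistance is at most
\[
\ell R_{st}(x^*)+2n^{2c}+4Ln^c/\ell .
\]
By~\eqref{eq:up}, the cost is at most $20\ell^2\kappa+4\ell n^{4c}+8Ln^{3c}\le32\ell^2\kappa$. We conclude that
\[
\ell^2\kappa/9\le J^*_\rev\le32\,\ell^2\kappa .
\]

The number of risky edges is at most $\ell n^c\le n^{3c}\sqrt N$. Take $\ell=n^b$ with a fixed integer $b\ge4c/\varepsilon$. Since $N\ge\ell$, at most $N^{1/2+\varepsilon}$ edges are risky. The instance, including its list of scenarios, has size polynomial in $n$. An approximation of $J^*_\rev$ within $2^{(\log N)^{1-\delta}}$ would approximate $\kappa$ within $288\cdot2^{(\log N)^{1-\delta}}$. For large $n$ this is less than $2^{(\log n)^{1-\delta/2}}$, which is NP-hard to achieve. \qed

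\end{document}
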